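# The Evaluation Complexity of the Convex Ordered Set Problem: A Transition from the Binary to the Fibonacci Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of $\sum_{j=1}^n C_j(x_j)$ over integers $1\le x_1\le\dots\le x_n\le N$, where the costs are convex and can be accessed only by evaluating one of them at an integer point. The scaling algorithm of Ahuja and Orlin uses about $2n\log_2N$ evaluations. We determine how far this count can be reduced. Let $\varphi$ be the golden ratio and let $\lambda=\max\{\log_2N,\ \log_\varphi(N/n)\}$. For all $n,N\ge2$, every deterministic algorithm needs at least $n(\lambda-2)$ evaluations in the worst case, and $n\lambda+O(n\log^{2/3}\min\{n,N\})$ evaluations suffice. Thus the count can asymptotically be halved, and no more, for $N$ up to $n^{3.27\ldots}$. Beyond this threshold the best possible improvement factor falls toward $1.388\ldots$. Below the threshold, randomization does not reduce the leading term of the worst-case count. We also show that $n(\log_\varphi N+1)$ evaluations suffice under any partial order. This is asymptotically optimal for deterministic algorithms when the order has height $N^{o(1)}$.

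## 1. INTRODUCTION

The integer version of the *convex ordered set problem* is:

$$\text{Minimize } \sum_{j=1}^n C_j(x_j) \tag{1a}$$

subject to

$$1\le x_1\le x_2\le\dots\le x_n\le N,\qquad x_j \text{ integer}, \tag{1b}$$

where each $C_j$ is convex. Arbitrary integer bounds $l$ and $u$ reduce to this form with $N=u-l+1$. Problem (1) is isotonic regression with general convex losses. When the losses are black boxes, the basic measure of work is how often they are evaluated. Let $E(n,N)$ be the least number of evaluations with which a deterministic algorithm can solve every instance.

Algorithms that pool adjacent violators were developed for general convex costs by Stromberg [1991] and by Best, Chakravarti and Ubhaya [2000]. Ahuja and Orlin [1998, 2001] combined pooling with scaling and obtained an $O(n\log N)$ algorithm. It evaluates each cost at two adjacent points whenever it halves the scale, for a total of $2n\log_2N+O(n)$ evaluations. Hochbaum and Queyranne [2003] treated partial orders and also obtained $O(n\log N)$ for a chain. Their optimality argument is that the problem contains the minimization of $n$ convex functions. On a chain, however, $n$ independent minimizations have to share the range, so this argument gives only $\Omega(n\log(N/n))$. For a single unimodal function, Kiefer [1953] proved the optimality of Fibonacci search, which uses about $\log_\varphi N\approx1.44\log_2N$ evaluations, where $\varphi=(1+\sqrt5)/2$. We know of no published counterpart of Kiefer's theorem for (1).

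Our main result is such a counterpart, valid for every relation between $n$ and $N$.

**Theorem 1.** *Let $n,N\ge2$ and $\lambda=\max\{\log_2N,\ \log_\varphi(N/n)\}$. Then*

$$n(\lambda-2)\ \le\ E(n,N)\ \le\ n\lambda+O\big(n\log^{2/3}\min\{n,N\}\big).$$

*In particular, $E(n,N)=(1+o(1))\,n\lambda$ as $N\to\infty$, uniformly in $n$.*

The two terms of $\lambda$ are equal at $N=n^\tau$, where $\tau=1/(1-\log_2\varphi)=3.27\ldots$. Figure 1 lists the resulting constants.

| Range | Scaling algorithm | Optimal constant |
|---|---|---|
| $N\le n^\tau$ | $2$ | $1$ |
| $N=n^t$ with $t\ge\tau$ | $2$ | $(1-1/t)\log_\varphi2$ |
| $n=N^{o(1)}$ | $2$ | $\log_\varphi2=1.440\ldots$ |

**Figure 1. The coefficient of $n\log_2N$ in the worst-case number of evaluations.**

The lower bound comes from two families of instances. In one the optimal values are all distinct, and in the other they are all equal. The lower bound for the second family also holds, up to lower-order terms, for randomized algorithms.

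To show that no instances are substantially harder, we overcome two obstacles. First, Fibonacci searches for different variables use different points and keep overlapping intervals, so the problem does not decompose as it does under bisection. We prove that arbitrary searches can nevertheless be run together with no additional evaluations. Second, an algorithm that separated the variables at the binary rate and then finished at the Fibonacci rate would pay $\log_2n+\log_\varphi(N/n)$ per variable. This is too large by a constant factor when $N=n^t$ with $t>1$. We remove the first term by predicting each variable from its neighbor, and we charge failed predictions to pooling operations.

All our bounds count evaluations. Our algorithms use polynomially many arithmetic operations, but we do not claim to improve the arithmetic running time of the scaling algorithm.

## 2. PRELIMINARIES

This section fixes the model and records two elementary facts. Logarithms without a subscript have base 2.

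### Assumptions

**Assumption 1.** Each $C_j$ is real-valued on $\{1,\dots,N\}$, and $C_j(t+1)-C_j(t)$ is nondecreasing in $t$.

**Assumption 2.** An algorithm learns about the costs only through *evaluations*. An evaluation returns the exact value $C_j(t)$ for one index $j$ and one integer $t\in[1,N]$.

Our lower bounds use only strictly convex costs and instances with a unique optimal solution. Our upper bounds need neither restriction.

### Optimal Solutions and Secants

The componentwise minimum and maximum of two feasible solutions are feasible and have the same combined cost as the two solutions. Hence there is a componentwise least optimal solution, which we denote by $x^*$. Its definition gives the following property.

**Property 1.** *Let $A$ be a nonempty set of indices. If raising $x_j^*$ by one for all $j\in A$ is feasible, it does not decrease the cost. If lowering these values by one is feasible, it strictly increases the cost.*

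For $p<q$, let $s=(C_j(q)-C_j(p))/(q-p)$. Convexity gives

$$C_j(t+1)-C_j(t)\le s\ \text{ for } t\le p,\qquad C_j(t)-C_j(t-1)\ge s\ \text{ for } t\ge q. \tag{2}$$

### Pools and Cells

A *pool* is a set $B$ of consecutive indices on which $x^*$ is constant. It need not be maximal. We write $x_B^*$ for the common value and put $F_B=\sum_{j\in B}C_j$.

Given a *scale* $\Delta$, which is a power of two, we put $\operatorname{cell}(t)=\lceil t/\Delta\rceil$ for every integer $t$. The sets on which this function is constant are the *$\Delta$-cells*.

## 3. LOWER BOUNDS

We now construct the two families of hard instances.

### Instances with Distinct Optimal Values

We need Kiefer's lower bound in a form that applies to convex functions on the integers. A proof is given in the Appendix.

**Lemma 1.** *Let $I\subseteq[1,N]$ consist of $w\ge1$ consecutive integers. An adversary can answer evaluations of one function so that its answers always agree with a strictly convex function whose minimizer is unique and lies in $I$. While fewer than $\log_\varphi(w+1)-2$ evaluations have been made, they agree with two such functions having different minimizers.*

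**Theorem 2.** $E(n,N)\ge n(\log_\varphi(N/n)-2)$.

**Proof.** We may assume $N\ge n$. Let $w=\lfloor N/n\rfloor$, and run a separate adversary for each $C_j$ with $I=[(j-1)w+1,\,jw]$. The individual minimizers are in increasing order, so they form the unique optimal solution. The algorithm must identify each of them, and $w+1>N/n$. ■

### Instances with Equal Optimal Values

Let $k=\lfloor\log N\rfloor$. We construct a random instance in which each bit of the optimal value stays hidden until every cost has been evaluated twice in the interval that this bit divides. Assume for now that $N=2^k$. Let $K>20N$ be an integer. In this subsection, $o(1)$ refers to $K\to\infty$ with $n$ and $N$ fixed.

Repeated halving of $[1,N]$ gives a binary tree. A *node* $v$ has a depth $d\in\{0,\dots,k-1\}$ and an interval $I_v$ of $2^{k-d}$ integers, whose left half ends at $m_v$. Put

$$\kappa_d=K^{3(k-d)},\qquad y_v(t)=2(t-m_v)-1.$$

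Each node $v$ of depth $d$ receives a uniform sign $\sigma_v\in\{-1,1\}$ and integer *noise variables* $r_{1v},\dots,r_{n-1,v}$ and $e_{1v},\dots,e_{nv}$. A noise variable takes the value $i$ with probability proportional to $\exp(-|i|/(K\kappa_d))$. All choices are independent, and we set $r_{0v}=r_{nv}=0$. For $t\in I_v$, define

$$T_{jv}(t)=\kappa_d|y_v(t)|+(\sigma_v\kappa_d+r_{jv}-r_{j-1,v})\,y_v(t)+e_{jv}, \tag{3}$$

and let $T_{jv}(t)=0$ elsewhere. Put $Z=10NK^2\kappa_0$ and $W=3nZ$. The cost $C_j(t)$ is $\sum_vT_{jv}(t)$, with the term $-Wt$ added when $j=1$ and the term $Wt$ added when $j=n$.

Call an outcome *regular* if, for each $d$, all noise variables of depth $d$ have absolute value at most $K^2\kappa_d$. This has probability $1-o(1)$. Starting at the root, pass to the left half when the sign is $1$ and to the right half otherwise. Let $v_0,\dots,v_{k-1}$ be the nodes visited, and let $z$ be the integer reached.

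**Lemma 2.** *In a regular outcome each $C_j$ is strictly convex, and $(z,\dots,z)$ is the unique optimal solution.*

**Proof.** At depth $d$ we have $|T_{jv}(t)|\le5NK^2\kappa_d$. A point lies in one interval of each depth, so

$$\sum_v|T_{jv}(t)|\le Z,\qquad \sum_{\operatorname{depth}(v)>d}|T_{jv}(t)|\le\frac{10N\kappa_d}{K}<\frac{\kappa_d}{2}. \tag{4}$$

Consider $C_j(t-1)-2C_j(t)+C_j(t+1)$. Let $v$ be the deepest node containing all three points, and let $d$ be its depth. The terms of its proper ancestors are affine on these points and contribute zero. The term of $v$ contributes $2\kappa_d$. By (4), deeper nodes contribute less than $2\kappa_d$ in absolute value. Hence the second difference is positive.

A feasible solution with $x_1<x_n$ costs at least $W-nZ=2nZ$, whereas a constant solution costs at most $nZ$. It remains to compare constant solutions. On $I_v$,

$$\sum_jT_{jv}(t)=n\kappa_d\big(|y_v(t)|+\sigma_vy_v(t)\big)+\sum_je_{jv}.$$

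This is constant on the half selected by $\sigma_v$ and is larger by at least $2n\kappa_d$ on the other half. For $t\ne z$, apply this to the deepest node containing both points, say of depth $d$, and to its ancestors. By (4), the constant solution $t$ costs at least $2n\kappa_d-n\kappa_d>0$ more than the constant solution $z$. ■

If $N>2^k$, we carry out the construction on $[1,2^k]$. In regular outcomes all cost values there are bounded in absolute value by $V=Z+2^kW$. We set $C_j(2^k+i)=4Vi^2$ for $i\ge1$. This preserves Lemma 2, and evaluations at the new points reveal nothing. We may therefore continue to assume $N=2^k$.

Fix a deterministic algorithm that never repeats an evaluation. Its *transcript* records, for each evaluation $C_j(t)$ made so far, the pair $(j,t)$ and all the values $T_{jv}(t)$. The transcript determines the next action of the algorithm. A node $v$ is *exposed* once every cost has been evaluated at two points of $I_v$. The ancestors of an exposed node are exposed.

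The next proof uses the shifting argument for Laplace noise, familiar from Dwork et al. [2006].

**Lemma 3.** *Conditional on any transcript of positive probability, the signs are independent. The sign of an unexposed node takes each value with probability $1/2+o(1)$, uniformly over transcripts.*

**Proof.** The event that a given transcript occurs is an intersection of events, one for each node, each involving only the variables of that node. This proves independence.

Let $v$ be unexposed and of depth $d$. Choose $i$ such that $C_i$ has been evaluated at no point of $I_v$ except possibly one point $t_0\in I_v$. Writing $\sigma$ for $\sigma_v$, make the following changes:

- Replace $\sigma$ by $-\sigma$.
- For $j<i$, add $2\sigma\kappa_dj$ to $r_{jv}$.
- For $j\ge i$, subtract $2\sigma\kappa_d(n-j)$ from $r_{jv}$.
- Add $2\sigma\kappa_dn\,y_v(t_0)$ to $e_{iv}$.

These changes keep $r_{0v}=r_{nv}=0$ and leave $T_{jv}$ unchanged for $j\ne i$. In $T_{iv}$ the coefficient of $y_v$ decreases by $2\sigma\kappa_dn$, so $T_{iv}(t_0)$ is unchanged as well. We obtain an involution that reverses $\sigma_v$ and preserves the transcript.

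The noise variables move by at most $2n(n+N)\kappa_d$ in total. The probability of an outcome therefore changes by a factor of at most $\exp(2n(n+N)/K)=1+o(1)$. ■

**Theorem 3.** *Let $n,N\ge2$ and $k=\lfloor\log N\rfloor$. Then $E(n,N)\ge n(k+1)$. Moreover, if a randomized algorithm always makes at most $M$ evaluations and solves every instance with probability at least $1/2$, then $M\ge n(k-3\sqrt k)$.*

**Proof.** Run a deterministic algorithm on the random instance, stopping it after at most $M$ evaluations. For $d\le k-2$, define $X_d$ as follows. If $v_d$ becomes exposed, consider the first two evaluations of each cost in $I_{v_d}$, and let $X_d$ count those among these $2n$ evaluations that lie outside $I_{v_{d+1}}$. Otherwise let $X_d=n$. The sets $I_{v_d}\setminus I_{v_{d+1}}$ are disjoint, so

$$M\ge X_0+\dots+X_{d-1}+2n\quad\text{whenever } v_d \text{ becomes exposed.} \tag{5}$$

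Let $\mathcal G_d$ consist of the signs of $v_0,\dots,v_{d-1}$ and the transcript just before the evaluation that exposes $v_d$. If there is no such evaluation, use the final transcript. This information increases with $d$ and determines $X_0,\dots,X_{d-1}$. It also determines whether $v_d$ becomes exposed and, if so, where the $2n$ evaluations lie. Since $v_d$ is unexposed in this transcript, Lemma 3 gives

$$\mathbb E[X_d\mid\mathcal G_d]\ge n-o(1). \tag{6}$$

Suppose the algorithm solves every convex instance. It then outputs $(z,\dots,z)$ with probability $1-o(1)$. Consider a final transcript with a constant output whose value lies in an unexposed node of depth $k-1$. By Lemma 3, this value equals $z$ with conditional probability at most $1/2+o(1)$. Such transcripts must therefore have total probability $o(1)$, and so $v_{k-1}$ is exposed with probability $1-o(1)$. Since $0\le X_d\le2n$, (5) and (6) give $M\ge n(k-1)+2n-o(1)$. Letting $K\to\infty$ proves the first assertion.

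For the second, we may assume $k\ge2$. As in Yao [1977], fix the random choices of the algorithm so that it outputs $(z,\dots,z)$ with probability at least $1/2-o(1)$. If the two deepest nodes containing its output value are unexposed, that value equals $z$ with conditional probability at most $1/4+o(1)$. Thus $v_{k-2}$ is exposed with probability at least $1/4-o(1)$.

The variables $X_d-\mathbb E[X_d\mid\mathcal G_d]$ are martingale differences with variance at most $n^2$. By (6) and Chebyshev's inequality,

$$X_0+\dots+X_{k-3}\ge n(k-2)-3n\sqrt k-o(1)$$

with probability at least $8/9$. For large $K$, some outcome satisfies this inequality and exposes $v_{k-2}$. Now apply (5) and let $K\to\infty$. ■

Since $k+1>\log N$, Theorems 2 and 3 prove the lower bound of Theorem 1.

## 4. A GENERIC ALGORITHM FOR SIMULTANEOUS SEARCHES

In this section we show that searches designed for individual pools can be combined at no cost in evaluations. We then describe the searches that we need.

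Fix a scale $\Delta$. A *search* for a pool $B$ holds two integer *probes* $p_j<q_j$ for each $j\in B$. Probes may lie outside $[1,N]$. Let $P_B=\min_{j\in B}p_j$ and $Q_B=\max_{j\in B}q_j$. In each step the search receives one of two *replies*:

$$\textit{up: }\ \operatorname{cell}(x_B^*)\ge\operatorname{cell}(P_B+1),\qquad\quad \textit{down: }\ \operatorname{cell}(x_B^*)\le\operatorname{cell}(Q_B-1).$$

The reply is always true. When both are true, the search has no control over which it receives. It may then move some probes, and after finitely many steps it must stop and announce $\operatorname{cell}(x_B^*)$. Its *cost* is the number of probe placements, including the initial ones.

### Producing Replies

Suppose the indices are partitioned into known pools, each with its own search. Because of the order constraints, we may be unable to reply to a prescribed search. We can, however, always reply to one of them.

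**Lemma 4.** *If some search has not stopped, then a true reply for one such search can be found from the announced cells and the values of the costs at the current probes in $[1,N]$.*

**Proof.** Let $J$ be the set of indices whose searches have not stopped, and call the other indices *finished*. Add finished indices $0$ and $n+1$ with $x_0^*=1$ and $x_{n+1}^*=N$.

If $j\in J$ precedes a finished index $i$ with $\operatorname{cell}(x_i^*)\le\operatorname{cell}(q_j-1)$, reply *down* to the pool of $j$. If $j\in J$ follows a finished index $i$ with $\operatorname{cell}(x_i^*)\ge\operatorname{cell}(p_j+1)$, reply *up*. If neither case occurs, then for all $j\in J$ and all finished $i$,

$$x_i^*\le p_j\ \text{ if } i \text{ precedes } j,\qquad x_i^*\ge q_j\ \text{ if } i \text{ follows } j. \tag{7}$$

In particular, all current probes lie in $[1,N]$. Let $s_j$ be the secant slope of $C_j$ between its probes, and write $s(A)=\sum_{j\in A}s_j$. An *upper set* is a subset of $J$ that contains every index of $J$ following one of its members. Choose an inclusion-minimal upper set $S$ among those minimizing $s(S)$.

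*Case 1: $S\ne\emptyset$.* Let $P=\min_{j\in S}p_j$ and $A=\{j\in S:x_j^*\le P\}$. Suppose $A\ne\emptyset$. Since $S\setminus A$ is a smaller upper set, $s(A)<0$. An index outside $A$ that follows a member of $A$ is either in $S\setminus A$ or finished. In both cases its value exceeds $P$, by the definition of $A$ or by (7). Raising $A$ by one is therefore feasible. By (2), it changes the cost by at most $s(A)<0$, contrary to Property 1. Hence $A=\emptyset$, and *up* is true for the pool of an index of $S$ that attains $P$.

*Case 2: $S=\emptyset$.* Let $Q=\max_{j\in J}q_j$ and $A=\{j\in J:x_j^*\ge Q\}$. This is an upper set, so $s(A)\ge0$. Suppose $A\ne\emptyset$. An index outside $A$ that precedes a member of $A$ has value less than $Q$, by the definition of $A$ or by (7). Lowering $A$ by one is therefore feasible. By (2), it changes the cost by at most $-s(A)\le0$, contrary to Property 1. Hence $A=\emptyset$, and *down* is true for the pool of an index that attains $Q$. ■

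The *generic algorithm* applies Lemma 4 until all searches have stopped, and it stores every value it obtains. It finds $\operatorname{cell}(x_j^*)$ for every $j$, and its number of evaluations is at most the sum of the costs of the searches. Each reply takes $O(n)$ arithmetic operations.

### Three Searches

An open interval $(a,a')$ is a *bracket* for $B$ if $\operatorname{cell}(a+1)\le\operatorname{cell}(x_B^*)\le\operatorname{cell}(a'-1)$.

The simplest search uses *boundary tests*. In such a test all members of $B$ use the probes $t$ and $t+1$, where $t$ is a multiple of $\Delta$. The test costs $2|B|$, and its reply decides whether $x_B^*>t$.

The second search is the usual Fibonacci search.

**Lemma 5.** *If $\Delta=1$ and $x_j^*$ lies in a known set of $w$ consecutive integers, then the pool $\{j\}$ has a search of cost at most $\log_\varphi w+1$.*

**Proof.** Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers, and take the least $i$ with $f_i\ge w+1$. Start with a bracket $(a,a+f_i)$. If $i\ge4$, use the probes $a+f_{i-2}$ and $a+f_{i-1}$. Either reply leaves a bracket of length $f_{i-1}$ with one of its two required probes already in place. A bracket of length $f_3$ identifies $x_j^*$. The cost is at most $i-2$, and $\varphi^{i-3}\le f_{i-1}\le w$. ■

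The third search exploits the fact that the members of a pool can use different probes. It keeps many points and loses an extreme one in each step. Searches of this kind were studied by Kiefer [1957] and Booth [1967] for locating zeros of higher derivatives, and we do not claim the schedule of points below as new.

**Lemma 6.** *Let $B$ be a pool with $b$ members, and suppose $x_B^*$ lies in a known $2^g\Delta$-cell. Then $B$ has a search of cost at most $(b+1)g+O(b\log(2+b/\Delta))$.*

**Proof.** Let $H=b+1$, and let $\delta\ge1$ be the least power of two with $2H\delta>2^g\Delta$. Start with a bracket $(a,a+2H\delta)$, and put *markers* at the $2b+1$ points $a+i\delta$, $0<i<2H$. Each member of $B$ owns two markers and uses them as its probes. One marker has no owner. After *up*, the position of the smallest marker is a valid left end for the bracket. After *down*, the position of the largest is a valid right end.

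When $\delta\ge2$, a *round* of $H$ steps halves $\delta$ and restores this arrangement. Measure positions from $a$ in units of $\delta$. After $\ell$ replies *up* and $r$ replies *down* in the round, we keep the bracket $(\ell,\,2H-r)$. Its markers occupy all integers inside it and all half-integers between $H-r$ and $H+\ell$.

If $\ell+r<H$, the extreme markers are at $\ell+1$ and $2H-r-1$. On *up*, move the first to $H+\ell+\frac12$. On *down*, move the second to $H-r-\frac12$. This maintains the description and costs at most one placement. When $\ell+r=H$, the bracket is $(\ell,\,H+\ell)$ and the markers have spacing $\frac12$, as required.

Perform $\min\{g,\log\delta\}$ rounds, where $\delta$ has its initial value. Their cost, including the initial placements, is at most $2b+(b+1)g$. The remaining bracket has length at most $2\max\{\Delta,H\}$, so it meets $O(1+b/\Delta)$ cells. Finish by bisection with boundary tests. ■

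For example, let $b=2$, and take the bracket $(0,12)$ with markers $2,4,6,8,10$. The replies *up*, *down*, *up* move $2$ to $7$, then $10$ to $5$, and then $4$ to $9$. The result is the bracket $(4,10)$ with markers $5,6,7,8,9$.

Running the generic algorithm with singleton pools and the searches of Lemma 5 already improves on the scaling algorithm.

**Theorem 4.** $E(n,N)\le n(\log_\varphi N+1)$.

## 5. AN ASYMPTOTICALLY OPTIMAL ALGORITHM

We now prove the upper bound of Theorem 1. Following Ahuja and Orlin, we maintain a partition into pools and merge pools as the scale decreases. Our phases reduce the scale by a large factor. Members of large pools pay about one evaluation per halving, while members of small pools usually pay only a constant for an entire phase.

Put

$$\mu=\log\min\{n,N\},\qquad h=13+\lceil\mu^{1/3}\rceil,\qquad \Delta_i=2^{\lceil\log N\rceil-ih}.$$

Let $m$ be the largest $i\ge1$ with $\Delta_i\ge\max\{N/n,h\}$, or $0$ if there is none. Then

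$$\Delta_0/\Delta_m\le2\min\{n,N\},\qquad m\le(\mu+1)/h,\qquad \Delta_m<2^h\max\{N/n,h\}. \tag{8}$$

A pool of the partition is *small* if it has fewer than $h$ members, and *large* otherwise. For the purpose of searching, we divide each large pool into *teams* of between $h$ and $2h-1$ consecutive indices.

Phase $i$ works at scale $\Delta_i$. At its start, the $\Delta_{i-1}$-cell containing $x_B^*$ is known for every pool $B$. We call its intersection with $[1,N]$ the *range* of $B$. For a small pool, let $\theta_B$ be the least minimizer of $F_B$ on its range, and call $\gamma_B=\operatorname{cell}(\theta_B)$ its *prediction*. The small pool is *wrong* in this phase if $\operatorname{cell}(x_B^*)\ne\gamma_B$. Figure 2 gives the algorithm.

```
algorithm predict-and-pool;
begin
    make every index a pool;
    for i := 1 to m do
    begin
        set the scale to Δ_i;
        compute the predictions of the small pools from left to right;
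        run the generic algorithm on the small pools and the teams;
        for each wrong pool B do
            if cell(x*_B) < γ_B then mark the right boundary of B
            else mark the left boundary of B;
        merge pools across all marked boundaries;
    end;
    set the scale to 1;
    run the generic algorithm on the teams and on
        the individual members of the small pools;
end;
```

**Figure 2. The predict-and-pool algorithm.**

To compute predictions, note that for any $t$ we can decide whether $\theta_B>t$ with at most $2|B|$ evaluations. If $t$ and $t+1$ lie in the range, the condition is $F_B(t+1)<F_B(t)$. Otherwise the answer is already known. We first use two such decisions to check whether $\gamma_B$ equals the prediction of the preceding small pool. If it does not, or if $B$ is the first small pool, we find $\gamma_B$ by bisection with at most $h$ further decisions.

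In the generic algorithm, teams always use Lemma 6. In phases $1,\dots,m$, a small pool begins with boundary tests at the two ends of its predicted cell. If it is wrong, it finds its true cell with at most $h$ further tests. In the final run, each member of a small pool uses Lemma 5.

The next lemma shows that the sets produced by merging are pools. It follows that the algorithm returns $x^*$.

**Lemma 7.** *If $\operatorname{cell}(x_B^*)<\gamma_B$, then a pool follows $B$ and has the same optimal value. If $\operatorname{cell}(x_B^*)>\gamma_B$, then a pool precedes $B$ and has the same optimal value.*

**Proof.** In the first case $x_B^*<\theta_B\le N$. Both points lie in the range of $B$, so $F_B(x_B^*+1)<F_B(x_B^*)$. By Property 1, raising $B$ must be infeasible. Only an equal value at the next index can prevent it.

In the second case $x_B^*>\theta_B\ge1$ and $F_B(x_B^*-1)\le F_B(x_B^*)$. Lowering $B$ must be infeasible, which gives an equal value at the preceding index. ■

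### Counting Evaluations

Call a small pool *exceptional* in a phase if it is wrong or if its prediction requires bisection. An exceptional pool accounts for $O(h|B|)=O(h^2)$ evaluations in that phase. Any other small pool accounts for $O(|B|)$.

**Lemma 8.** *The number of exceptional pools, summed over all phases, is at most $8n$.*

**Proof.** Each wrong pool marks one of the $n-1$ boundaries between indices. A boundary can be marked by at most two pools, and it then disappears. Thus there are at most $2n$ wrong pools in total. There are also at most $2n$ occasions on which the preceding small pool is wrong.

Consider any other exceptional pool $B$ in phase $i$. Either it is the first small pool, or it and the preceding small pool have correct and different predictions. Since $x^*$ is nondecreasing, $B$ is the first small pool whose optimal value lies in its cell. There are at most $\Delta_0/\Delta_i$ such pools. By (8), these numbers sum to at most $2\Delta_0/\Delta_m\le4n$. ■

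Exceptional pools therefore account for $O(nh^2)$ evaluations. We divide the cost of every other small pool or team equally among its members.

Consider first an index that ends in a small pool. Pools only grow, so it was in a small pool throughout. It pays $O(1)$ per phase and at most $\log_\varphi\Delta_m+1$ in the final run. By (8), its total is at most $\lambda+O(m+h)$.

Now consider an index that ends in a large pool. It pays $O(1)$ for each phase spent in a small pool. Teams have size $h\le b<2h$, and $\Delta_i\ge h$ for $1\le i\le m$. By Lemma 6, the index pays at most $(1+1/h)h+O(1)$ for each phase spent in a team. In the final run it pays at most $(1+1/h)\log\Delta_m+O(\log h)$. Since $mh+\log\Delta_m=\lceil\log N\rceil$, its total is at most

$$(1+1/h)\log N+O(m+h).$$

If $N\le n^4$, then $\log N\le4\mu$, and the first term is at most $\lambda+4\mu/h$. If $N>n^4$, then

$$(1+1/h)\log N\le\tfrac{14}{13}\log N\le\tfrac34\log_\varphi N\le\log_\varphi(N/n)\le\lambda.$$

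Altogether the algorithm makes at most $n\lambda+O(n(h^2+\mu/h))$ evaluations. Our choice of $h$ gives the following result, which completes the proof of Theorem 1.

**Theorem 5.** *For $n,N\ge2$, the predict-and-pool algorithm solves (1) with at most $n\lambda+O(n\log^{2/3}\min\{n,N\})$ evaluations.*

By Theorem 3, the leading term is optimal for randomized algorithms as well when $N\le n^\tau$. We have not determined the randomized constant above this threshold.

## 6. PARTIAL ORDERS

Isotonic regression is often posed on a partial order, with the constraint $x_i\le x_j$ whenever $i$ precedes $j$. The *height* $\rho$ of the order is the largest number of elements in a chain.

The least optimal solution exists for the same reason as before, and Property 1 still holds. The proof of Lemma 4 never uses the comparability of all pairs of indices. It applies unchanged to singleton pools in a partial order, with the two added indices placed below and above all others. Finding $S$ is then a minimum closure problem, which reduces to a minimum cut (Picard [1976]). Hence Theorem 4 extends to every partial order.

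For the lower bound, assume $N\ge\rho$ and take $\rho$ consecutive intervals of $\lfloor N/\rho\rfloor$ integers. If a longest chain ending at $j$ has $i$ elements, run the adversary of Lemma 1 for $C_j$ on the $i$th interval. The individual minimizers satisfy all constraints, so the proof of Theorem 2 applies. We have obtained the following theorem.

**Theorem 6.** *For any partial order with $n$ elements and height $\rho$, the deterministic evaluation complexity of separable convex minimization over order-preserving vectors in $\{1,\dots,N\}^n$ lies between $n(\log_\varphi(N/\rho)-2)$ and $n(\log_\varphi N+1)$. In particular, it is $(1+o(1))\,n\log_\varphi N$ when $N\to\infty$ and $\rho=N^{o(1)}$.*

## APPENDIX

**Proof of Lemma 1.** The adversary keeps values of a function $C$ on a finite set of integers, with strictly increasing slopes between consecutive points. Three consecutive points $a<c<b$ of this set satisfy

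$$0<C(a)-C(c)<-s^-,\qquad 0<C(b)-C(c)<s^+, \tag{9}$$

where $s^-$ is the slope immediately to the left of $a$ and $s^+$ is the slope immediately to the right of $b$. Initially $I$ is the set of integers in $(a,b)$, the point $c$ is any member of $I$, and $C(a)=C(b)=1$ and $C(c)=0$. Sufficiently large values at the auxiliary points $-1$ and $N+2$ ensure (9).

A new point outside $[a,b]$ receives a value slightly below the chord joining its neighbors. This preserves strict convexity and (9).

Consider a new point $t\in(c,b)$; the case $t\in(a,c)$ is symmetric. If we assigned $C(t)=C(c)$, the successive slopes from $a$ onward would be

$$\frac{C(c)-C(a)}{c-a}\ <\ 0\ <\ \frac{C(b)-C(c)}{b-t}\ <\ s^+.$$

For small $\varepsilon>0$, both answers $C(c)+\varepsilon$ and $C(c)-\varepsilon$ therefore preserve strict convexity. The first answer gives the new triple $(a,c,t)$, and the second gives $(c,t,b)$. In each case (9) holds for small $\varepsilon$. At the new endpoint the height above the middle point is $\varepsilon$, while the outer slope stays bounded away from zero. At the retained endpoint the height changes by at most $\varepsilon$.

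The data can always be completed to a strictly convex function with unique minimizer $c$, by placing the remaining points one at a time slightly below their chords. If $(a,b)$ contains another integer $t$, we can first make $t$ the middle point and obtain a completion with unique minimizer $t$. Thus two different minimizers remain possible unless both gaps of the triple have length one.

It remains to choose between the two answers. For a triple with gap lengths $\alpha\ge\beta$, define $\Psi=\max\{\alpha,\varphi\beta\}$. Since $1+1/\varphi=\varphi$, we have $\alpha+\beta\le\varphi\Psi$.

If the new point lies in the shorter gap, keeping the old middle point gives a new value $\Psi'\ge\alpha\ge\Psi/\varphi$. If it lies in the longer gap, keeping the old middle point gives $\Psi'\ge\beta$. Making the new point the middle point instead gives two gaps of total length $\alpha$, so $\Psi'\ge\alpha/\varphi$. The better choice gives $\Psi'\ge\max\{\beta,\alpha/\varphi\}=\Psi/\varphi$.

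Initially $\Psi\ge(w+1)/\varphi$. After fewer than $\log_\varphi(w+1)-2$ evaluations we therefore have $\Psi>\varphi$, and the two gaps cannot both have length one. ■
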